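# Feature-Based Dynamic Pricing Without Storing the Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $T$ products whose values are an unknown, noiseless linear function of $d$ features, and observes only whether each product sells. The ellipsoid algorithm of Cohen, Lobel, and Paes Leme has regret logarithmic in $T$, but it stores a $d\times d$ matrix. We show that this matrix is unnecessary when features are stochastic. If they are i.i.d. from an arbitrary unknown distribution on the unit ball, then $O(d\ln^3T)$ bits of memory suffice for expected regret polynomial in $d$ and $\ln T$. Our algorithm recomputes its ellipsoid, one entry at a time, from fresh products.

Adversarial features permit nothing similar. For every $\beta>0$ there is a $C$ such that $d^2/(\ln T)^C$ bits force regret $T^{2/3-\beta}/d^{1/3}$, provided that $d\ge C$ and $d^3\le T\le\exp(d^{1/C})$.

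For fixed $K$ and large $d$, our technique also solves noiseless Gaussian regression with condition number $d^K$ in nearly linear memory from $d^{O(\sqrt K)}$ samples. This disproves the conjecture of Sharan, Sidford, and Valiant, read as saying that subquadratic memory forces a sample size growing as a fixed power of the condition number.

*Key words:* online learning, ellipsoid method, memory constraints, linear regression, revenue management

## 1. Introduction

Pricing algorithms are usually judged by their regret alone, as if the seller could remember everything. When products have very many features, however, a seller may be able to hold a few vectors of coefficients but not a matrix with an entry for every pair of features. This paper asks: how much revenue must such a seller lose?

We work in the noiseless model of Cohen et al. (2020). A product with $d$ features arrives in each of $T$ periods, and its market value is an unknown linear function of those features. The seller posts a price and sees whether a sale occurs. Their algorithm, EllipsoidPricing, has regret $O(d^2\ln(T/d))$ against adversarial features and keeps a $d\times d$ matrix. The earlier stochastic gradient approach of Amin et al. (2014) updates a single vector, assumes i.i.d. features, and has regret $\tilde O(T^{2/3})$.

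Cohen et al. ask whether stochastic features allow lower regret than adversarial ones. With unlimited memory, the optimal dependence on the horizon is $\ln\ln T$ in both cases (Kleinberg and Leighton 2003, Liu et al. 2021). We show that with limited memory the two cases are exponentially far apart.

A natural first attempt is to keep the center of the ellipsoid and discard its shape. This gives regret $O(T^{2/3})$. Theorem 1 shows that, against adversarial features and over a wide range of horizons, the exponent $2/3$ cannot be improved without nearly quadratic memory.

Our main result, Theorem 2, shows that stochastic features remove this barrier. The algorithm ImplicitPricing uses $O(d\ln^3T)$ bits and has expected regret $(d\ln T)^{O(1)}$ for every feature distribution on the unit ball. It needs no density and no eigenvalue bound. We know of no earlier algorithm that combines such a guarantee with subquadratic memory. The degree of the polynomial is large, and we have not tried to optimize it.

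The proof has two ideas. The first is to let the feature distribution hold the ellipsoid. We define each ellipsoid from the previous one through a suitably rounded moment matrix. Any entry of this matrix can be recovered exactly, and repeatedly, from fresh products.

The second idea makes this recomputation affordable. Each new ellipsoid multiplies the number of recursive calls by the number of entries that a linear solver reads. With exact arithmetic, that number depends only logarithmically on how much the ellipsoid shrinks. We can therefore reduce the loss per period faster than the recursion grows.

The same construction applies to regression. Sharan et al. (2019) conjectured that, for every condition number $\kappa$ polynomial in $d$, noiseless Gaussian regression needs either $\Omega(d^2)$ bits or $d\cdot\mathrm{poly}(\kappa)$ samples. In Section 6 we show that for $\kappa=d^K$, nearly linear memory and $\kappa^{O(1/\sqrt K)}$ samples suffice. Hence no fixed polynomial makes the conjecture true.

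## 2. Related Literature

**Pricing with features.** The guarantees of Cohen et al. (2020) were sharpened by Lobel et al. (2018), Paes Leme and Schneider (2018), and Liu et al. (2021). The last of these obtains regret $O(d\ln\ln T+d\ln d)$. These algorithms maintain polytopes or related convex sets. Cosson et al. (2026) attain optimal symmetric loss with rank-one updates of a $d\times d$ matrix. Our regret bound is weaker than these, while our memory is nearly linear in $d$.

**Regression with limited memory.** Accelerated stochastic gradient descent needs a number of samples proportional to $\sqrt\kappa$, up to dimension and logarithmic factors (Jain et al. 2018). For isotropic Gaussian features and subquadratic memory, Sharan et al. (2019) prove that error $\delta$ requires $\Omega(d\ln\ln(1/\delta))$ samples. OpenAI (2026) strengthens this to $\Omega(d\ln(1/\delta))$. Neither lower bound addresses the dependence on $\kappa$.

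**Optimization with limited memory.** Marsden et al. (2022), Blanchard (2024), and Menart et al. (2026) prove tradeoffs between memory and oracle queries. Our lower bound borrows Blanchard's hierarchy of hidden subspaces with periodically resampled probes. Lemma 4 is a form of the orthogonal vector game of Marsden et al. In those settings, the algorithm reveals a vector with each query. A seller reveals only a price, so we add a Fourier argument that extracts a vector from an arbitrary pricing rule.

**Recomputation and sketching.** Shifting and rounding a matrix so that it can be recomputed consistently is an idea of Saks and Zhou (1999). Our balance of parameters in Section 6 resembles theirs. Impagliazzo et al. (2022) use such rounding to make statistical queries reproducible.

Our linear solver combines the trace method (Csanky 1976) with Chinese remaindering. Liu et al. (2025) give a faster solver in nearly linear space. We estimate widths by random projections, as Spielman and Srivastava (2011) estimate effective resistances. Our reweighting of products is related to iterative row sampling (Li et al. 2013, Cohen and Peng 2015).

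## 3. Model

In period $t=1,\dots,T$, the seller observes $x_t\in\mathbb R^d$ and posts a price $p_t$. A sale occurs if $p_t\le\theta'x_t$, where $\theta$ is fixed and unknown. We assume that $\|x_t\|\le1$, $\|\theta\|\le1$, and $\theta'x_t\ge0$. The horizon is known, and $T\ge d\ge3$. The regret is

$$\text{Regret}=\mathbb E\sum_{t=1}^T\big[\theta'x_t-p_tI\{p_t\le\theta'x_t\}\big].$$

Whenever one of our algorithms prescribes a negative price, it posts zero instead. This leaves the feedback unchanged and keeps the loss per period in $[0,1]$.

Features are *stochastic* if they are i.i.d. from an unknown distribution $\mathcal D$. They are *adversarial* if they form an arbitrary sequence fixed in advance.

An *$M$-bit algorithm* carries a state in $\{0,1\}^M$ from one period to the next. Its price is a measurable function of $t$, the state, $x_t$, and fresh randomness. Its next state may also depend on the outcome. Our algorithms count every random bit they retain toward $M$. Our lower bound holds even if the seller has an unlimited random tape for free.

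## 4. A First Attempt: Keeping Only the Center

### 4.1. A Gradient Algorithm

Let $\gamma=T^{-1/3}$. The following variant of the Perceptron, GradientPricing, keeps a vector $a$, initially zero.

- With probability $1-\gamma$, post $a'x_t-\gamma$. If this price is rejected, subtract $\gamma x_t$ from $a$.
- Otherwise, draw $\Delta$ with density $\gamma/u^2$ on $[\gamma,\infty)$ and post $a'x_t+\Delta$. If this price is accepted, add $\Delta x_t$ to $a$.

After each update, round the coordinates of $a$ to multiples of $1/(dT)$.

**Proposition 1.** *GradientPricing uses $O(d\ln T)$ bits and has regret at most $8T^{2/3}$ against adversarial features.*

*Proof.* An update reduces $\|\theta-a\|^2$ by at least $\gamma^2$ in the first case and $\Delta^2$ in the second. Each rounding moves $a$ by at most $1/T$. Hence $\|\theta-a\|\le2$ throughout, the roundings add at most $4$ to the squared distance, and the reductions total at most $5$.

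Let $g_t=(\theta-a)'x_t$. The expected reduction from the second case is at least $\gamma^2(g_t-\gamma)_+$. So the number of rejected low prices plus $\sum_t(g_t-\gamma)_+$ has expectation at most $5/\gamma^2$. An accepted low price loses at most $(g_t-\gamma)_++2\gamma$, and high prices lose at most $\gamma T$ in expectation. The regret is therefore at most $5/\gamma^2+3\gamma T$. □

### 4.2. The Polynomial Regret of Small-Memory Algorithms

One might hope to improve on this by keeping a sparse or low-rank part of the matrix. Against adversarial features, no such compromise improves the exponent.

**Theorem 1.** *For every $\beta\in(0,2/3)$ there is a constant $C$ with the following property. Suppose that*

$$d\ge C,\qquad d^3\le T\le\exp(d^{1/C}),\qquad M\le d^2/(\ln T)^C.$$

*Then every $M$-bit algorithm has regret at least $T^{2/3-\beta}/d^{1/3}$ for some $\theta$ and some adversarial feature sequence.*

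The proof is in the Appendix.

## 5. Implicit Ellipsoid Pricing

We now turn to stochastic features. ImplicitPricing works with ellipsoids

$$E_\ell=\{a_\ell+R_\ell z:\|z\|\le1\},\qquad \ell=0,\dots,L,$$

where we call $\ell$ the *level*. If $\theta\in E_\ell$, the value of a product $x$ is within $\|R_\ell'x\|$ of $a_\ell'x$. The seller stores the center $a_\ell$ and a few random combinations of the columns of $R_\ell$. These suffice to estimate $\|R_\ell'x\|$ and post a safe price. The matrix $R_\ell$ itself is never stored.

**Theorem 2.** *ImplicitPricing uses $O(d\ln^3T)$ bits. For every $\theta$ and every distribution of stochastic features, its regret is at most $(d\ln T)^{O(1)}$, where the implied constants are absolute.*

We prove the theorem in Section 5.3, after introducing one tool and describing the algorithm.

### 5.1. A Primer on Linear Systems in Small Memory

**Lemma 1.** *Let $Z$ be a nonsingular $d\times d$ integer matrix and $v$ an integer vector. Suppose the entries of $Z$, $v$, and $Z^{-1}v$ are at most $2^k$ in absolute value, where $k\ge\log_2d$. Then $\lfloor Z^{-1}v\rfloor$ can be computed with $O(dk)$ bits of memory and a fixed sequence of $O(d^6k)$ reads of entries of $Z$.*

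*Proof.* By Cramer's rule, it suffices to compute $d+1$ determinants, holding two at a time. Each is at most $2^{2dk}$ in absolute value, and so fits in memory.

To compute one such determinant $\det Y$, go through the primes $p>d$ until their product exceeds $2^{2dk+1}$. There are $O(dk)$ of these primes, each with $O(k)$ bits. For each $p$, compute $t_j=\operatorname{tr}Y^j\bmod p$ for $j\le d$ by multiplying each coordinate vector by $Y$ a total of $d$ times. This takes at most $d^4$ reads and stores $O(d)$ residues.

Newton's identities,

$$c_0=1,\qquad jc_j=\sum_{i=1}^j(-1)^{i-1}c_{j-i}t_i,$$

then give $c_d=\det Y\bmod p$, because each $j\le d$ is invertible modulo $p$. We combine the residues one prime at a time by the Chinese remainder theorem. □

### 5.2. The Algorithm

**Parameters.** Let $C_0$ be a large absolute constant, and let $r$ be an integer with $(d\ln T)^{C_0}\le r\le T^{3C_0}$. Theorem 2 uses the smallest such $r$, and Section 6 uses a larger one. Set

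$$\epsilon=\frac1{dT},\quad L=\Big\lceil\frac{4\ln(dT)}{\ln r}\Big\rceil,\quad q=12dL,\quad Q=2d^2,\quad \eta=\frac1{10Qqr},$$

$$\tau=\frac{\eta\epsilon}{15d},\qquad \xi=\frac{\eta\epsilon}{9(2r)^L},\qquad s=\Big\lceil5\ln\frac{T(L+1)}\tau\Big\rceil.$$

Let $B$ be the least integer with $2L\sqrt d\,2^{-B}\le\xi$. All stored vectors lie on the *grid* of multiples of $2^{-B}$.

Since $r^L\le r(dT)^4$, both $B$ and $s$ are $O(C_0\ln T)$. Also, $L\le\lceil\ln T\rceil$. We will apply Lemma 1 with $k=O(C_0\ln T)$, so one linear solve makes at most $P=O(C_0d^6\ln T)$ reads. We fix $C_0$ large enough that

$$\Gamma:=r^{1/4}\ge\max\{4P+2,\ 8d\sqrt L\}.\tag{1}$$

Note that $\Gamma^L\ge dT$.

**The ellipsoids.** We start from $a_0=0$ and $R_0=2I$. For each level, the seller stores the center $a_\ell$, an offset $\omega_\ell\in[0,1)$, and a *sketch* of $s$ vectors $h_{\ell,1},\dots,h_{\ell,s}$. The sketch defines the estimated width

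$$w_\ell(x)=2\max_m|h_{\ell,m}'x|+\epsilon.$$

Call $x$ *regular* at level $\ell$ if $\|R_\ell'x\|\le w_\ell(x)$. Let $y_\ell(x)=R_\ell'x/w_\ell(x)$ for regular $x$, and $y_\ell(x)=0$ otherwise. Thus $\|y_\ell(x)\|\le1$.

When collecting data for level $\ell$, the seller *keeps* an arriving product with probability $\min\{1,w_\ell(x)/(5\sqrt d)\}$. Let $\mathcal D_\ell$ be the distribution of a kept product. Define

$$A_\ell=\mathbb E_{\mathcal D_\ell}[y_\ell y_\ell'],\qquad (K_\ell)_{ij}=\lfloor qr(A_\ell)_{ij}+\omega_\ell\rfloor,$$

$$V_\ell=I+\frac{K_\ell+dI}q,\qquad R_{\ell+1}=R_\ell V_\ell^{-1}.$$

These matrices are determined by $\mathcal D$ and the stored data. The matrix $K_\ell-qrA_\ell$ is symmetric with entries in $(-1,1)$, so its operator norm is at most $d$. Therefore,

$$I+rA_\ell\preceq V_\ell\preceq\Big(1+\frac1{6L}\Big)I+rA_\ell.\tag{2}$$

In particular, $\|R_\ell\|\le2$ and $\|R_\ell^{-1}\|\le(2r)^\ell$.

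The update shrinks the widths of typical products. For regular $x$, we have $R_{\ell+1}'x=w_\ell(x)V_\ell^{-1}y_\ell(x)$, and Eq. (2) gives

$$\mathbb E_{\mathcal D_\ell}\|V_\ell^{-1}y_\ell\|^2=\operatorname{tr}(V_\ell^{-1}A_\ell V_\ell^{-1})\le\frac{\operatorname{tr}V_\ell^{-1}}r\le\frac dr.\tag{3}$$

**Recomputation.** A *level-$\ell$ average* is the mean of a quantity in $[-1,1]$ over the next $N$ products kept at level $\ell$. The terms and the result are rounded to the nearest grid point. We choose $N$ in Lemma 2. Write $\operatorname{clip}$ for truncation to $[-1,1]$. Two subroutines call each other.

- $\text{Apply}(\ell,v)$ approximates $R_\ell v$. If $\ell=0$, return $2v$. Otherwise, compute $V_{\ell-1}^{-1}v$, rounded down to the grid, by applying Lemma 1 to $qV_{\ell-1}$ and $q2^Bv$. Whenever the solver needs $(K_{\ell-1})_{ij}$, supply $\lfloor qr\cdot\text{Moment}(\ell-1,i,j)+\omega_{\ell-1}\rfloor$ from a new call. Pass the resulting vector to $\text{Apply}(\ell-1,\cdot)$ and return its output.
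- $\text{Moment}(\ell,i,j)$ approximates $(A_\ell)_{ij}$. Compute $u=\text{Apply}(\ell,e_i)$ and $\bar u=\text{Apply}(\ell,e_j)$. Return the level-$\ell$ average of $\operatorname{clip}(u'x/w_\ell(x))\operatorname{clip}(\bar u'x/w_\ell(x))$.

Both subroutines use only features, so they leave the seller free to choose prices.

**Stages.** To draw the level-$\ell$ sketch, set $h_{\ell,m}=\text{Apply}(\ell,g_m)$ for fresh uniform vectors $g_m\in\{\pm1\}^d$. The algorithm draws the level-0 sketch and then runs stages $0,\dots,L$.

In stage $\ell$, it posts the *exploit price* $a_\ell'x-w_\ell(x)$ in every period, including those spent inside recursive calls. The only exception is the explore prices of step 2 below. Stage $L$ lasts until the horizon. Each stage $\ell<L$ has three steps.

1. *Choose the offset.* Try $\omega=0,1/Q,\dots,(Q-1)/Q$ in turn. Let $\omega_\ell$ be the first one for which $qr\cdot\text{Moment}(\ell,i,j)+\omega$ is at distance at least $1/(4Q)$ from the integers for all $i,j$. Each test uses a new call.
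2. *Explore.* For each $i$, compute $u=\text{Apply}(\ell,e_i)$. Offer each of the next $N$ products kept at level $\ell$ at the *explore price* $a_\ell'x+Uw_\ell(x)$, with a fresh $U$ uniform on $[-1,1]$. Let $\sigma=1$ for a sale and $\sigma=-1$ otherwise. Let $b_i$ be the resulting average of $\sigma\operatorname{clip}(u'x/w_\ell(x))$.
3. *Update.* Set $a_{\ell+1}=a_\ell+\text{Apply}(\ell+1,rb)$, and draw the level-$(\ell+1)$ sketch.

The algorithm aborts and posts zero thereafter if no offset is accepted, a division by zero occurs, or a number exceeds its allotted size.

### 5.3. Regret Analysis for ImplicitPricing

For the analysis, we let the stream continue past period $T$. The first lemma says that the recomputed ellipsoids behave like stored ones.

**Lemma 2.** *For a suitable $N=O(\eta^{-2}\ln T)$, there are failure events, each determined when the corresponding step is executed, with total probability at most $2/T$. The algorithm aborts only after a failure. If no failure occurs before stage $\ell$ begins, then:*

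*(a) $\theta\in E_\ell$;*

*(b) $w_\ell(x)\le2\sqrt d\,\|R_\ell'x\|+2\epsilon\le5\sqrt d$ whenever $\|x\|\le1$;*

*(c) the vectors that are not regular at level $\ell$ have $\mathcal D$-probability at most $\tau$.*

*The same holds for the variant that keeps every product, in which $\mathcal D_\ell=\mathcal D$.*

We postpone its proof to Section 5.4. The second lemma measures the cost of recomputation. Let $\Pi=Qd^2+d+(s+1)(P+1)$.

**Lemma 3.** *Condition on the history at the start of stage $\ell<L$. For $j\le\ell$, let $n_j$ be the expected duration of one level-$j$ average. Define $c_0=n_0$ and $c_{j+1}=(2P+1)c_j+n_{j+1}$. Then the stage has expected duration at most $\Pi c_\ell$. It takes at most $\Pi(2P+2)^\ell$ averages.*

*Proof.* Put $f_0=0$ and $f_{j+1}=f_j+Pc_j$. By induction, $2f_j+n_j\le c_j$, a call to $\text{Apply}(j,\cdot)$ has expected duration at most $f_j$, and a call to $\text{Moment}(j,\cdot,\cdot)$ has expected duration at most $c_j$. The three steps thus take at most $Qd^2c_\ell$, $dc_\ell$, and $(s+1)(P+1)c_\ell$ periods in expectation. The same recursion with every $n_j=1$ counts the averages. □

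*Proof of Theorem 2.* The seller stores $O(Ls)$ vectors of $O(d\ln T)$ bits each. The recursion has depth $O(L)$, and each pending call holds $O(d\ln T)$ bits by Lemma 1. This gives the memory bound.

Runs with a failure contribute at most $2$ to the regret, and explore prices contribute at most $LdN$. It remains to bound the loss of exploit prices in stages that begin with no failure.

Let $W_\ell=\mathbb E_{\mathcal D}[w_\ell(x)]$. By Lemma 2, a regular product sells at the exploit price and loses at most $2w_\ell(x)$. Given the past, the expected loss of the exploit price in a period of stage $\ell$ is therefore at most $2W_\ell+\tau$. The terms $\tau$ total at most $1$ over the horizon.

By Lemma 2(b), $\mathcal D_\ell$ has density $w_\ell/W_\ell$ with respect to $\mathcal D$. Eq. (3) and Lemma 2(c) give

$$\mathbb E_{\mathcal D}\|R_{\ell+1}'x\|\le W_\ell\,\mathbb E_{\mathcal D_\ell}\|V_\ell^{-1}y_\ell\|+2\tau\le W_\ell\sqrt{d/r}+2\tau.$$

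Applying Lemma 2(b) at level $\ell+1$ and then Eq. (1), we obtain

$$W_{\ell+1}\le\frac{2d}{\sqrt r}W_\ell+3\epsilon\le\frac{W_\ell}{2\Gamma}+3\epsilon.\tag{4}$$

Call a stage *narrow* if $W_\ell\le6\Gamma\epsilon$. By Eq. (4), every stage after a narrow stage is narrow. Stage $L$ is narrow, since $W_L\le5\sqrt d\,\Gamma^{-L}+6\epsilon$. Narrow stages contribute at most $12\Gamma\epsilon T\le12\Gamma$ in total.

Now suppose stage $\ell$ is not narrow. Then no earlier stage is narrow, and Eq. (4) gives $W_{j+1}\le W_j/\Gamma$ for all $j<\ell$. Since $n_j=5\sqrt d\,N/W_j$, we have

$$n_{j+1}\ge\Gamma n_j\ge2(2P+1)n_j.$$

By induction, $c_\ell\le2n_\ell$. In other words, all the recursive calls together take no longer than the outermost average.

Whether a period belongs to the stage is decided before its product arrives. By Lemma 3, the stage therefore contributes at most

$$2W_\ell\cdot\Pi\cdot2n_\ell=20\sqrt d\,\Pi N.$$

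Summing all contributions,

$$\text{Regret}\le3+LdN+12\Gamma+20\sqrt d\,L\Pi N.$$

With $r=\lceil(d\ln T)^{C_0}\rceil$, every term is $(d\ln T)^{O(1)}$. □

The two theorems together give an exponential separation. Take $M=\lfloor d^{3/2}\rfloor$ and $T=\lfloor\exp(d^c)\rfloor$ for a small absolute constant $c>0$. For large $d$, stochastic features permit regret polynomial in $d$. Adversarial features force regret at least $\sqrt T$, by Theorem 1 with $\beta=1/12$.

### 5.4. Consistency of the Recomputed Ellipsoids

*Proof of Lemma 2.* An average *fails* if, before any rounding, it differs from its conditional mean by more than $\eta/3$. Given the past, its terms are i.i.d. in $[-1,1]$. By Hoeffding's inequality, it fails with probability at most $2e^{-N\eta^2/18}$. By Lemma 3, there are at most $L\Pi r^L=T^{O(1)}$ averages. A suitable $N=O(\eta^{-2}\ln T)$ thus makes their total failure probability at most $1/T$.

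The level-$\ell$ sketch *fails* if the set

$$\{x:\ 2\max_m|g_m'R_\ell'x|<\|R_\ell'x\|\}$$

has $\mathcal D$-probability greater than $\tau$. The matrix $R_\ell$ is fixed before the $g_m$ are drawn. For any vector $u$, the variable $(g_m'u)^2$ has mean $\|u\|^2$ and second moment at most $3\|u\|^4$. By the Paley–Zygmund inequality, $2|g_m'u|\ge\|u\|$ with probability at least $3/16$. The expected probability of the displayed set is therefore at most $(13/16)^s\le\tau/(T(L+1))$. By Markov's inequality, some sketch fails with probability at most $1/T$.

Assume from now on that no failure has occurred. We show by induction on $\ell$ that all reads of $K_0,\dots,K_{\ell-1}$ are correct, and that

$$\theta=a_\ell+R_\ell z\quad\text{with}\quad\|z\|\le\frac12+\frac\ell{2L}.\tag{5}$$

This holds for $\ell=0$, and it implies (a). Suppose it holds for $\ell$.

*Matrix-vector products.* A call to $\text{Apply}(\ell,v)$ makes $\ell$ rounding errors, each of norm at most $\sqrt d\,2^{-B}$. These errors are multiplied only by contractions and by the final factor $2$. Hence the output is within $\xi$ of $R_\ell v$.

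In particular, $\|h_{\ell,m}-R_\ell g_m\|\le\xi\le\epsilon/2$. This gives (b), since $\|g_m\|=\sqrt d$. It also gives $w_\ell(x)\ge2\max_m|g_m'R_\ell'x|$, and hence (c).

*Moments.* The output of $\text{Moment}(\ell,i,j)$ is within $\eta$ of $(A_\ell)_{ij}$, because it has three sources of error:

- Sampling contributes at most $\eta/3$.
- Irregular products contribute at most $5\sqrt d\,\tau/\epsilon\le\eta/3$. Indeed, in either variant, $\mathcal D_\ell$ has density at most $5\sqrt d/\epsilon$ with respect to $\mathcal D$.
- On regular products, each clipped factor is within $\xi/\epsilon$ of the corresponding coordinate of $y_\ell(x)$. Together with rounding, this contributes at most $2\xi/\epsilon+2^{-B}\le\eta/3$.

*Reads.* It follows that every estimate of $qr(A_\ell)_{ij}$ has error at most $1/(10Q)$. For each entry, at most one of the $Q$ offsets puts $qr(A_\ell)_{ij}+\omega$ at distance less than $1/(2Q)$ from the integers. Since $Q>d^2$, some offset does this for no entry, and that offset passes the test in step 1.

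Conversely, under any offset that passes, all true distances are at least $1/(4Q)-1/(10Q)>1/(10Q)$. Every later estimate then has the same integer part as the true value. So all reads of $K_\ell$ are correct.

*Centers.* For a regular product, $(\theta-a_\ell)'x/w_\ell(x)=y_\ell(x)'z\in[-1,1]$. The explore price therefore gives $\mathbb E[\sigma\mid x]=y_\ell(x)'z$. The same three error bounds show that $|b_i-(A_\ell z)_i|\le\eta$ for each $i$.

Since reads of $K_\ell$ are correct, $a_{\ell+1}=a_\ell+rR_{\ell+1}b+e$ with $\|e\|\le\xi$. Using $R_\ell=R_{\ell+1}V_\ell$, we obtain

$$R_{\ell+1}^{-1}(\theta-a_{\ell+1})=z+(V_\ell-I-rA_\ell)z+r(A_\ell z-b)-R_{\ell+1}^{-1}e.$$

The last three terms have norms at most $1/(6L)$, $r\sqrt d\,\eta$, and $(2r)^L\xi$. Each of these is at most $1/(6L)$. This proves Eq. (5) for $\ell+1$.

Finally, every matrix given to the solver is nonsingular by Eq. (2), and every grid vector above has norm $O(r\sqrt d)$. The size requirements of Lemma 1 are therefore met, and the algorithm does not abort. □

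## 6. An Extension to Linear Regression

So far we have minimized lost revenue, and a period with an accurate price was almost free. In regression, every sample counts. We therefore keep every sample and use fewer, more aggressive updates. In this section, $T$ is an accuracy parameter and values may be negative.

**Theorem 3.** *Let $T\ge d\ge3$ and $\|\theta\|\le1$, and let $\mathcal D$ be any distribution on the unit ball. There is an algorithm that uses $O(d\ln^3T)$ bits and*

$$\exp\Big(O\big(\sqrt{\ln T\cdot\ln(d\ln T)}\big)\Big)$$

*i.i.d. samples, comparing each value $\theta'x$ with at most one threshold. With probability at least $1-2/T$, its output $a$ satisfies*

$$\Pr_{x\sim\mathcal D}\big(|\theta'x-a'x|\le1/T\big)\ge1/2.$$

*Proof.* Let $H=\sqrt{\ln T\cdot\ln(d\ln T)}$, so that $\ln(d\ln T)/\sqrt2\le H\le\sqrt2\ln T$. Run the variant that keeps every sample, with $r=\lceil(d\ln T)^{C_0}e^H\rceil$, and output $a_L$.

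We have $r=e^{O(H)}$ and $L\le1+8(\ln T)/H$. By Lemma 3, the number of samples is at most

$$L\Pi(2P+2)^LN=\exp\big(O(L\ln(d\ln T)+\ln r)\big)=e^{O(H)}.$$

Suppose no failure occurs. By Lemma 2(c), Eq. (3), and Markov's inequality, the following holds outside a set of probability $L\tau+1/4\le1/2$: at every level $\ell<L$, the vector $x$ is regular and $\|V_\ell^{-1}y_\ell(x)\|^2\le4Ld/r$. For such $x$, Lemma 2(b) and Eq. (1) give

$$\|R_{\ell+1}'x\|\le8d\sqrt{L/r}\,\max\{\|R_\ell'x\|,\epsilon\}\le\Gamma^{-1}\max\{\|R_\ell'x\|,\epsilon\}.$$

Hence $|\theta'x-a_L'x|\le\|R_L'x\|\le2\epsilon\le1/T$. □

**Corollary 1.** *Let $K\ge1$ and $d\ge\max\{K,3\}$. Suppose we observe i.i.d. pairs $(g,\theta'g)$, where $\|\theta\|\le1$ and $g\sim N(0,\Sigma)$ for an unknown $\Sigma$ of condition number at most $\kappa=d^K$. Then $O(K^3d\ln^3d)$ bits and $d^{O(\sqrt K)}$ samples suffice to estimate $\theta$ within Euclidean distance $d^{-K}$ with probability at least $0.9$. The implied constants are absolute.*

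*Proof.* Apply Theorem 3 to $x=g/\|g\|$ with $T=\lceil8d^{K+1}\sqrt\kappa\rceil$. The resource bounds follow from $\ln T=O(K\ln d)$ and $\ln(d\ln T)=O(\ln d)$.

Suppose the algorithm succeeds and $e=\theta-a\ne0$. Then

$$\frac12\le\Pr\big(\|g\|^2>4\operatorname{tr}\Sigma\big)+\Pr\Big(|e'g|\le\frac{2\sqrt{\operatorname{tr}\Sigma}}T\Big)\le\frac14+\frac{2\sqrt{d\kappa}}{T\|e\|}.$$

Thus $\|e\|\le8\sqrt{d\kappa}/T\le d^{-K}$. □

For every $c>0$, this sample size is below $\kappa^c$ once $K$ is a large enough constant. The conjecture of Sharan et al. (2019) therefore fails for every fixed exponent. We do not rule out a weaker version in which the exponent tends to zero as $K$ grows.

## 7. Conclusions and Future Directions

In the noiseless model, the memory needed for polylogarithmic regret depends on how features are generated. Adversarial features require nearly quadratic memory in the range of Theorem 1. Stochastic features need only nearly linear memory, because the stream can reproduce the ellipsoid on demand.

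Three questions remain. The first is the best polynomial in Theorem 2, and in particular whether nearly linear memory permits regret nearly linear in $d$. The second is whether the exponent $\sqrt K$ in Corollary 1 is optimal. We prove no lower bound for i.i.d. samples. The third is how much the feature distribution may drift before consistent recomputation becomes impossible.

## Appendix: Proof of Theorem 1

We construct a stream of hidden signs that no small-memory algorithm can predict, and then turn prediction mistakes into lost revenue. Notation other than $d,T,M,\beta,C$ is local to this appendix. Terms $o(1)$ vanish as $d\to\infty$, uniformly over the range of the theorem.

We use two standard facts.

- Consider an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$. Its largest singular value exceeds $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at most $e^{-t^2/2}$. The same bound holds for its smallest singular value falling below $\sqrt{n_1}-\sqrt{n_2}-t$ (Davidson and Szarek 2001).
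- A $\chi^2_k$ variable falls below $xk$ (for $x<1$), or exceeds $xk$ (for $x>1$), with probability at most $(xe^{1-x})^{k/2}$.

**The stream.** Let $\lambda=\lceil\ln T\rceil$, $a=\lceil2/\beta\rceil$, and $b=\lambda^a$. Set

$$m=\Big\lfloor\frac{d-1}{8\lambda b}\Big\rfloor,\quad n=2bm,\quad D=2\lambda n,\quad L=\Big\lfloor\frac{\ln(T/D^2)}{(3/2+1/a)\ln b}\Big\rfloor.$$

For $C$ large enough, we have $1\le L\le\lambda$, $2D+1\le d$, $m\ge d^{0.9}$, and $M\le mn/400$. For a small absolute constant $\delta>0$, put

$$\rho=\frac m{30000D},\qquad\alpha_\ell=\frac{\delta m}D\rho^{\ell-1},\qquad\gamma=\delta\sqrt{\alpha_L/m}.$$

All the random objects drawn below are independent. Draw standard Gaussian vectors $u_1,\dots,u_D\in\mathbb R^D$ and standard Gaussian $D\times n$ matrices $G_1,\dots,G_L$.

The stream has $b^L$ *sweeps* of $D$ steps each, for $J=Db^L$ steps in total. For each $\ell$, a standard Gaussian $n\times m$ matrix $Z_\ell$ is redrawn every $b^{\ell-1}$ sweeps. At step $i$ of a sweep, draw $\zeta_1,\dots,\zeta_L\sim N(0,I_m)$ and a uniform sign $y$, and reveal

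$$v=u_i+h+\gamma ye_1,\qquad h=\sum_\ell\sqrt{\frac{\alpha_\ell}{nm}}\,G_\ell Z_\ell\zeta_\ell.$$

A deterministic $M$-bit *predictor* sees $v$, guesses $y$, is told $y$, and updates its state.

Define $F_\ell(\xi)=\|G_\ell'\xi\|^2/n$ and $H_\ell(\xi)=\|Z_\ell'G_\ell'\xi\|^2/(nm)$. Given the matrices, $\xi'h$ has variance $\Sigma(\xi)=\sum_\ell\alpha_\ell H_\ell(\xi)$.

**Lemma 4.** *Let $G$ be a $D\times r$ standard Gaussian matrix, $\pi$ a fixed distribution on $\mathbb R^D$, $k\le r/2$ a positive integer, and $K>0$. With probability at least $1-e^{-k(r/4-K)}$, there is a subspace $W$ of dimension less than $k$ such that*

$$\pi\big\{\xi:\ \|G'\xi\|^2<(r/15)\operatorname{dist}(\xi,W)^2\big\}\le e^{-K}.$$

*Proof.* Call a tuple $(\xi_1,\dots,\xi_k)$ *bad* if $\|G'\xi_i\|^2<(r/15)\operatorname{dist}(\xi_i,W_i)^2$ for every $i$, where $W_i=\operatorname{span}(\xi_1,\dots,\xi_{i-1})$. If the desired subspace does not exist, then $k$ independent draws from $\pi$ are bad with probability at least $e^{-Kk}$.

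A bad tuple is linearly independent. Fix a linearly independent tuple, with Gram–Schmidt basis $q_1,\dots,q_k$. Then

$$\|G'\xi_i\|\ge\operatorname{dist}(\xi_i,W_i)\operatorname{dist}(G'q_i,G'W_i).$$

The variables $\operatorname{dist}(G'q_i,G'W_i)^2$ are independent and chi-squared, with at least $r/2$ degrees of freedom. Each is below $r/15$ with probability at most $(2e/15)^{r/4}\le e^{-r/4}$. So the fixed tuple is bad with probability at most $e^{-kr/4}$ over $G$. Fubini's theorem and Markov's inequality complete the proof. □

**Lemma 5.** *Fix a step. Let $\xi$ be computed from the predictor's state before that step and from independent randomness. With probability at least $1-5Le^{-m/32}$,*

$$\alpha_1F_1(\xi)+\sum_{\ell\ge2}\alpha_\ell H_\ell(\xi)\ge\frac{\alpha_L}{240}\|\xi\|^2.\tag{6}$$

*Proof.* Fix $\ell<L$. Consider the block of $b^\ell$ sweeps in which the current $Z_{\ell+1}$ is used, and let $S$ be the state at its start.

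The $b$ matrices $Z_\ell$ used in this block have $n/2$ columns in total. Let $O$ be an $n\times(n/2)$ matrix with orthonormal columns orthogonal to all of them, and set $G=G_\ell O$. Condition on $G_\ell(I-OO')$ and on all randomness other than $G_\ell$ and the current $Z_{\ell+1}$.

Under this conditioning, $G$ and $Z_{\ell+1}$ are independent standard Gaussian matrices. The state $S$ depends only on $G$, while the data inside the block depend only on $Z_{\ell+1}$. Thus $\xi$ is a function of $(S,Z_{\ell+1})$.

For each of the $2^M$ possible values of $S$, apply Lemma 4 to the law of $\xi$ induced by $Z_{\ell+1}$, with $r=n/2$, $k=\lfloor m/16\rfloor$, and $K=m/32$. Since $M\le mn/400$, all these applications succeed except with probability $e^{-K}$. Fix such a $G$, and let $W$ be the subspace for the realized $S$. Except with probability $e^{-K}$ over $Z_{\ell+1}$,

$$F_\ell(\xi)\ge\|G'\xi\|^2/n\ge\operatorname{dist}(\xi,W)^2/30.$$

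The subspace $W$ does not depend on $Z_{\ell+1}$. By the singular value bound, $H_{\ell+1}\ge F_{\ell+1}/4$ on all of $W$, except with probability $e^{-K}$. Unconditionally, we also have $\|G_{\ell+1}\|\le3\sqrt D$ and $\|Z_{\ell+1}\|\le3\sqrt n$, except with probability $2e^{-K}$.

Write $\xi=w+z$ with $w\in W$ and $z\perp W$. On these events, the triangle inequality gives

$$\begin{aligned}\sqrt{F_{\ell+1}(\xi)}&\le2\sqrt{H_{\ell+1}(\xi)}+2\sqrt{H_{\ell+1}(z)}+\sqrt{F_{\ell+1}(z)}\\&\le2\sqrt{H_{\ell+1}(\xi)}+21\sqrt{D/m}\,\|z\|.\end{aligned}$$

Squaring, and using $\|z\|^2\le30F_\ell(\xi)$ and the value of $\rho$, we get

$$\alpha_{\ell+1}F_{\ell+1}(\xi)\le8\alpha_{\ell+1}H_{\ell+1}(\xi)+\alpha_\ell F_\ell(\xi).$$

For $\ell=L$, take the block to be the whole stream. Then $\xi$ is independent of $G_LO$, so $F_L(\xi)\ge\|\xi\|^2/30$ except with probability $e^{-K}$. Summing the inequalities over $\ell$ proves Eq. (6). □

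**Lemma 6.** *For $\delta$ small enough and $d$ large enough, the predictor makes at least $J/4$ mistakes in expectation.*

*Proof.* Consider step $i$ of a sweep. Let $f:\mathbb R^D\to\{\pm1\}$ be the guessing rule determined by the current state. It suffices to show that $\mathbb E[yf(v)]\le1/2$ on average over $i$. Put $\Delta=m/200$.

*Truncation.* Let $\bar f(v)=f(v)I\{\|v\|^2\le D+\Delta\}$. The vector $h+\gamma ye_1$ is independent of $u_i$ and has mean squared norm at most $3\delta m$. Hence

$$\mathbb E\big|\|v\|^2-D\big|\le\sqrt{2D}+2\sqrt{3\delta m}+3\delta m.$$

By Markov's inequality, replacing $f$ by $\bar f$ costs $O(\delta)+o(1)$.

*Low frequencies.* Fix a real Schwartz function $\psi$ such that $\int\psi(t)e^{-\mathrm i\omega t}dt$ takes values in $[0,1]$ and equals $1$ for $|\omega|\le1$. Let $\Lambda=\sqrt{1000m/\alpha_L}$, and define

$$f_{\rm lo}(v)=\int\bar f(v-te_1)\Lambda\psi(\Lambda t)\,dt,\qquad f_{\rm hi}=\bar f-f_{\rm lo}.$$

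The function $f_{\rm lo}$ is $O(\Lambda)$-Lipschitz along $e_1$, and $y$ is independent of $(f,u_i,h)$. So $|\mathbb E[yf_{\rm lo}(v)]|=O(\gamma\Lambda)=O(\delta)$.

The function $f_{\rm hi}$ is bounded by an absolute constant. Writing $\mathcal F$ for the unitary Fourier transform, we have $|\mathcal Ff_{\rm hi}|\le|\mathcal F\bar f|$ everywhere, and $\mathcal Ff_{\rm hi}(\xi)=0$ for $\|\xi\|\le\Lambda$.

*What the predictor knows about $u_i$.* Let $S$ be the state at the start of the sweep. Let $\mathcal P$ consist of the current $Z_2,\dots,Z_L$ and all randomness drawn before the sweep, except $u_1,\dots,u_D$. Let $\nu$ be the density of $u_i$ given $(\mathcal P,S,u_1,\dots,u_{i-1})$, and let $\phi$ be the standard Gaussian density.

By the chain rule for mutual information, the quantities $\mathbb E\ln(\nu(u_i)/\phi(u_i))$ sum over $i$ to at most $M$. The negative part of each logarithm has mean at most $1$.

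Let $\nu_0$ be the restriction of $\nu$ to the set where $\nu(u)\le e^\Delta\phi(u)$ and $\|u\|^2\ge D-\Delta$. By the Markov and Chebyshev inequalities, the expected discarded mass, averaged over $i$, is at most

$$\frac{M/D+1}\Delta+\frac{2D}{\Delta^2}=o(1).$$

Moreover,

$$\|\nu_0\|_2^2\le\sup\nu_0\le e^\Delta(2\pi)^{-D/2}e^{-(D-\Delta)/2},\qquad\|\bar f\|_2^2\le(2\pi)^{D/2}e^{(D+\Delta)/2}.$$

The second bound holds because the support of $\bar f$ has Gaussian measure at most one. Thus $\|\bar f\|_2\|\nu_0\|_2\le e^\Delta$.

*High frequencies.* Condition further on the current $Z_1$ and on the signs and $\zeta$'s of the earlier steps of the sweep. This leaves $\nu$ unchanged and determines $f$ and $\Sigma$. The vector $h$ is then Gaussian and independent of $u_i$. By Plancherel's theorem, the contribution of $\nu_0$ to $\mathbb E[yf_{\rm hi}(v)]$ is, in absolute value, at most

$$\int_{\|\xi\|\ge\Lambda}|\mathcal F\bar f(\xi)|\,|\mathcal F\nu_0(\xi)|\,e^{-\Sigma(\xi)/2}\,d\xi.$$

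We cover the domain by three regions and apply the Cauchy–Schwarz inequality to each.

1. *Eq. (6) fails.* Apply Lemma 5 to a vector $\xi$ drawn with density proportional to $|\mathcal F\bar f|^2$. The expected contribution is at most $e^\Delta\sqrt{5L}\,e^{-m/64}$.
2. *$H_1(\xi)<F_1(\xi)/4$.* Each fixed $\xi$ lies in this region with probability at most $e^{-m/8}$ over $Z_1$. The pair $(\nu_0,G_1)$ is independent of $Z_1$, so the expected contribution is at most $e^\Delta e^{-m/16}$.
3. *Neither holds.* Then $\Sigma(\xi)\ge\alpha_L\Lambda^2/960\ge m$, and the contribution is at most $e^\Delta e^{-m/2}$.

All three bounds are $o(1)$. The average of $\mathbb E[yf(v)]$ is therefore at most $O(\delta)+o(1)\le1/2$. □

*Proof of Theorem 1.* Let $Y$ be the orthogonal projection onto the complement of the columns of $G_1,\dots,G_L$. Its range is a uniformly random subspace of dimension at least $D/2$. Put $w=Ye_1/\|Ye_1\|^2$. Then $w'e_1=1$, and $w'h=0$ at every step.

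Let $\mathcal E$ be the event that $\|w\|\le2$, that $\sum_i(u_i'w)^2\le2D\|w\|^2$, and that $\|v\|^2\le3D$ at every step. Each condition holds with probability $1-o(1)$:

- The first holds because $\|Ye_1\|^2$ has mean at least $1/2$ and variance $O(1/D)$.
- The second is a chi-squared bound, since $w$ is independent of the $u_i$.
- For the third, $\|G_\ell Z_\ell\zeta_\ell\|^2$ is distributed as a product $\chi_D^2\chi_n^2\chi_m^2$. A union bound gives $\|u_i\|^2\le2D$ and $\|h\|=O(\sqrt m)$ at all steps.

Define the following vectors, padded with zeros to dimension $d$:

$$x=\frac1{\sqrt2}\Big(1,\ \frac{e_i}2,\ \frac v{2\sqrt D}\Big),\qquad\theta=\frac1{\sqrt2}\Big(1,\ -\frac{(u_j'w)_{j\le D}}{4\sqrt D},\ \frac w4\Big).$$

On $\mathcal E$, both lie in the unit ball. Also, $\theta'x=1/2+\epsilon y$, where $\epsilon=\gamma/(16\sqrt D)$.

Present each $x$ for $\lceil1/\epsilon\rceil$ consecutive periods, and fill any remaining periods with the zero vector. This fits within the horizon. Indeed, $1/\epsilon=16\delta^{-3/2}D\rho^{-(L-1)/2}$ and $1/\rho\le b^{1+2/a}$ for large $d$, so

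$$J\lceil1/\epsilon\rceil\le D^2b^{(3/2+1/a)L}\le T.$$

Fix the seller's random tape, and extend its rules arbitrarily to features outside the unit ball. We turn the seller into an $M$-bit predictor. Given $v$, simulate the block as if $y=1$. Guess $1$ if some price in the simulation lies in $(1/2-\epsilon,1/2+\epsilon]$, and guess $-1$ otherwise. Once $y$ is revealed, update the state by simulating the true block.

Every mistake costs the seller at least $1/4$:

- If the guess is $1$ and $y=-1$, the simulated and true runs agree up to the first price in the interval. That price is rejected.
- If the guess is $-1$ and $y=1$, every period of the block loses at least $2\epsilon$.

By Lemma 6, the expected number of mistakes given $\mathcal E$ is at least $J/5$. Averaging over the random tape, some fixed instance in $\mathcal E$ has regret at least $J/20$. Finally, the choice of $L$ gives

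$$\frac J{20}\ge\frac D{20b}\Big(\frac T{D^2}\Big)^{2/3-1/a}\ge\frac{T^{2/3-\beta/2}}{20\,b\,d^{1/3}}\ge\frac{T^{2/3-\beta}}{d^{1/3}},$$

since $20b=20\lceil\ln T\rceil^a\le T^{\beta/2}$ for large $d$. □
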